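# Continuous and Lipschitz solutions to radial variational problems of slow growth in $C^{1,\omega}$ domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_\Omega l(|\nabla v|)\,dx$ on $\phi+W^{1,1}_0(\Omega)$, where $l$ is any non-constant, even, convex function. For every modulus of continuity $\omega$ we give an integral condition on $l$ under which the problem has a solution continuous up to the boundary, for all bounded $\Omega\subset\mathbb R^n$ of class $C^{1,\omega}$ and all smooth $\phi$. The condition is also necessary if $n\ge3$, or if $n=2$ and $\omega$ is of power type. If $\omega$ is of power type and $l''$ satisfies a one-sided doubling condition, the same condition characterizes Lipschitz solvability for all data with Dini continuous gradient.

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\int_\Omega L(\nabla v(x))\,dx\quad\text{on}\quad\phi+W_0^{1,1}(\Omega),\tag{1}$$

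where $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, and $L$ belongs to

$$\mathbb L=\{L(\xi)=l(|\xi|):\ l:\mathbb R\to\mathbb R\text{ is convex, even and not constant},\ l(0)=0\}.$$

No smoothness, strict convexity or growth condition is imposed. We ask how rough $\partial\Omega$ may be if (1) is to have, for every smooth datum, a solution that takes its boundary values continuously.

For smooth boundaries the question goes back to Bernstein and Serrin [13]. Set $p^*=\lim_{t\to\infty}l'(t)\in(0,+\infty]$. Cellina and Staicu [6] considered strictly convex $l\in C^2$ with $l''$ non-increasing. They proved that (1) is solvable for all domains and data of class $C^2$ exactly when the polar $l^*$ is continuous as an extended-valued map, that is, when

$$\int_0^\infty(p^*-l'(t))\,dt=+\infty.\tag{2}$$

Their solutions are Lipschitz. For linear growth and doubling $l''$, Beck, Bulíček and Maringová [1] found the same criterion for $C^{1,1}$ data and $C^1$ domains with an exterior ball condition. A sufficient condition that allows faster growth is given in [4], for the same domains and data.

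Less is known without exterior balls. Lieberman [10, 11] obtained boundary gradient estimates below $C^2$ from pointwise structure conditions on the equation. The Wiener criterion of [9] needs growth between two powers larger than one. The boundary continuity results of [2, 3] concern convex points and convex domains.

We show that to each modulus of continuity $\omega$ of the normal there corresponds an integral test on $l$ (Assumption 1 below), which reduces to (2) for $\omega(r)=r$. The test is always sufficient for the existence of continuous solutions. It is necessary if $n\ge3$, and also if $n=2$ and $\omega$ is of power type. For $C^{1,\alpha}$ domains, $0<\alpha\le1$, in every dimension $n\geq 2$, it reads

$$\int_0^\infty(p^*-l'(t))^{\frac{1+\alpha}{2\alpha}}\,dt=+\infty.\tag{3}$$

For a class of Lagrangians containing those of [1] and [6], condition (3) also characterizes Lipschitz solvability, and the datum need only have a Dini continuous gradient. When $tl''/l'$ behaves like a power, the sufficiency half of this last statement is close to [10, 11].

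For instance, the Lagrangians growing like $|\xi|-\sqrt{|\xi|}$, discussed in [6], pass the test exactly when $\alpha\ge\frac13$. The test also separates superlinear Lagrangians. For growth $|\xi|\log|\xi|$ and $n\ge3$, the minimizer can be discontinuous at the boundary of a $C^1$ domain, although the datum is smooth.

Our non-existence statements concern solutions continuous on $\overline\Omega$; they do not exclude discontinuous solutions in $W^{1,1}(\Omega)$. In the plane, for moduli that are not of power type, we prove sufficiency only.

## 2. Notation and preliminary results

We write $x=(x',x_n)$, $B_r=B(0,r)$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. By $l'$ we mean the right derivative of $l$. The right derivative of the polar $l^*$ is

$$\lambda(p)=\sup\{t\ge0:\ l'(t)\le p\},\qquad 0\le p<p^*,$$

with $\sup\emptyset=0$. We have $p\in\partial l(\lambda(p))$, and $\lambda(p)\le T$ whenever $p<l'(T)$.

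A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Define $G$ and $\Theta$ by

$$G(r)=\int_0^r\omega(\rho)\,d\rho,\qquad \Theta(G(r))=\omega(r)^2.$$

Since $\Theta'(G(r))=2\omega'(r)$ a.e., $\Theta$ is again a modulus. Concavity of $\omega$ gives

$$\tfrac12r\omega(r)\le G(r)\le r\omega(r),\qquad s^2G(r)\le G(sr)\le sG(r)\quad(0\le s\le1).\tag{4}$$

A bounded open set $\Omega$ belongs to $\mathbb O_\omega$ if there are $A\ge1$ and $r_0>0$ such that every point of $\partial\Omega$ is the origin of orthonormal coordinates in which

$$\Omega\cap B_{r_0}\subset\{x_n>-A\,G(|x'|)\}.\tag{5}$$

This class contains the bounded open sets of class $C^{1,\omega}$, that is, the $C^1$ sets whose normal has modulus of continuity $O(\omega)$. For $\omega(r)=r$, (5) is the uniform exterior ball condition.

Given $\Omega$, we set

$$\mathbb F=\{\phi\in C(\mathbb R^n)\cap W^{1,1}_{loc}(\mathbb R^n):\ L(\nabla\phi)\in L^1(\Omega)\}.$$

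We write $\phi\in\mathbb F_D$ if $\phi\in C^1(\mathbb R^n)$ and $\nabla\phi$ is bounded and has a modulus of continuity $\omega_1$ with $\int_0^1\omega_1(\rho)\,d\rho/\rho<\infty$. A *continuous solution* is a solution to (1) that belongs to $C(\overline\Omega)$ and equals $\phi$ on $\partial\Omega$.

**Assumption 1.** *For every $C>0$,*

$$I_\omega(C):=\int_0^1\lambda\Big(e^{-C\Theta(s)}\,l'\big(1/s\big)\Big)\,ds=+\infty.$$

The integrand is bounded outside any neighborhood of $0$, so only the behavior of $\omega$ near $0$ matters. Replacing $\omega$ by $A\omega$, $A\ge1$, replaces $\Theta(s)$ by $A^2\Theta(s/A)$. Hence

$$I_\omega(A^2C)\le I_{A\omega}(C)\le I_\omega(AC).\tag{6}$$

In particular, in proving existence we may take $A=1$ in (5).

We say that $\omega$ is of *power type* if, for some $K\ge1$ and $a\in(0,1]$, we have $\omega(sr)\le Ks^a\omega(r)$ for $0<s\le1$ and all small $r$. In this case we continue $\omega$ along a tangent line beyond a small value of $r$, so that the inequality holds for all $r$, with a larger $K$. Then $\Phi:=\Theta^{-1}$ is convex on $[0,\infty)$. From $\Phi(\omega(r)^2)=G(r)$ and (4) we obtain

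$$\Phi(\kappa y)\le(K^2\kappa)^{1/a}\Phi(y)\quad(\kappa\ge1),\qquad\int_0^r\frac{\omega(\rho)}\rho\,d\rho\le\frac Ka\,\omega(r).\tag{7}$$

For these moduli, Proposition 2 below shows that Assumption 1 is equivalent to

$$p^*=+\infty\quad\text{or}\quad\int_0^\infty\Phi(p^*-l'(t))\,dt=+\infty.\tag{8}$$

For $\omega(r)=r^\alpha$ we have $\Phi(y)=c\,y^{\frac{1+\alpha}{2\alpha}}$, and (8) is (3). If $l''(t)$ is comparable to $t^{-\mu}$ for large $t$, this means $\mu\le1+\frac{2\alpha}{1+\alpha}$.

As a second example, take $l'(t)=\log(1+t)$, so that $\lambda(p)=e^p-1$. With $s=e^{-k}$, Assumption 1 becomes

$$\int_1^\infty\exp\big(-Ck\,\Theta(e^{-k})\big)\,dk=+\infty\quad\text{for every }C>0.$$

If $\omega(r)=(\log\frac1r)^{-b}$ near $0$, then $\Theta(e^{-k})$ is comparable to $k^{-2b}$, and the condition holds exactly when $b\ge\frac12$.

We can now state our results.

**Theorem 1.** *Let $L\in\mathbb L$ and let $\omega$ be a modulus.*

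*(i) If Assumption 1 holds, then (1) has a continuous solution for every $\Omega\in\mathbb O_\omega$ and every $\phi\in\mathbb F$.*

*(ii) Let $n\ge3$, or let $n=2$ and $\omega$ be of power type. If Assumption 1 fails, there are a bounded domain of class $C^{1,\omega}$ and a datum $\phi\in C^\infty(\mathbb R^n)\cap\mathbb F_D$ for which (1) has no continuous solution.*

**Theorem 2.** *Let $L\in\mathbb L$ and let $\omega$ be of power type. Suppose that, for some $t_0$ and $C_0\geq1$, $l\in C^2([t_0,\infty))$ and*

$$l''(t)\le C_0\,l''(s)\quad\text{whenever }t_0\le s\le t\le2s.\tag{9}$$

*Then (1) has a Lipschitz solution for every $\Omega\in\mathbb O_\omega$ and every $\phi\in\mathbb F_D$ if and only if (8) holds.*

When $l$ is strictly convex, the solution is unique. Condition (9) holds under the hypotheses of [6] and under those of [1].

**Corollary 1.** *Let $n\ge3$ and $L\in\mathbb L$. Problem (1) has a continuous solution for every bounded $\Omega$ of class $C^1$ and every smooth $\phi$ if and only if $\int_0^1\lambda(\beta\,l'(1/s))\,ds=+\infty$ for some $\beta\in(0,1)$.*

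*Proof.* The condition implies Assumption 1 for every modulus, and every bounded $C^1$ set belongs to some $\mathbb O_\omega$.

If the condition fails, choose $s_k\downarrow0$ with $\int_0^{s_k}\lambda(e^{-1/k}l'(1/s))\,ds\le2^{-k}$. Then choose a modulus $\omega\le1$ with $\omega(s_{k+1})^2\ge1/k$. Since $G(r)\le r$, we have $\Theta\ge\omega^2\ge1/k$ on $[s_{k+1},s_k]$. Hence $I_\omega(1)<\infty$, and Theorem 1 (ii) applies. □

**Proposition 1.** *Assumption 1 implies that $tl'(t)-l(t)\to+\infty$ as $t\to\infty$.*

*Proof.* The quantity $tl'(t)-l(t)=\int_0^t(l'(t)-l'(s))\,ds$ increases to the integral in (2). If that integral is finite, then $p^*<\infty$ and its value is $l^*(p^*)$. Since $\Theta(s)\ge\Theta(1)s$ on $[0,1]$, we would have

$$I_\omega(1/\Theta(1))\le\int_0^1\lambda(p^*e^{-s})\,ds\le\frac e{p^*}\,l^*(p^*)<\infty.\qquad\square$$

For $j$ so large that $l'(2^j)>0$, set $\gamma_j=\log\big(l'(2^{j+1})/l'(2^j)\big)$.

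**Proposition 2.** *Let $\omega$ be of power type. Then Assumption 1, condition (8), and the condition $\sum_j2^j\Phi(\gamma_j)=+\infty$ are equivalent.*

*Proof.* Note that $I_\omega(C)$ is the area of

$$E_C=\{(s,t)\in(0,1)\times(0,\infty):\ l'(t)\le e^{-C\Theta(s)}l'(1/s)\}.$$

If $p^*<\infty$, then on $E_1$ we have $p^*-l'(t)\ge p^*(1-e^{-\Theta(s)})\ge c\,\Theta(s)$. Hence $I_\omega(1)\le\int_0^\infty\Phi((p^*-l'(t))/c)\,dt$. By (7), Assumption 1 implies (8).

Next, suppose that the series converges. By (7), $\gamma_j=O(2^{-aj})$. So $p^*<\infty$, and $p^*-l'(t)\le p^*\sum_{i\ge0}\gamma_{j+i}$ for $t\ge2^j$. Jensen's inequality, with weights proportional to $(1+i)^{-2}$, and (7) give

$$\sum_j2^j\Phi\Big(p^*\sum_{i\ge0}\gamma_{j+i}\Big)\le C\sum_{i\ge0}(1+i)^{2/a}2^{-i}\sum_j2^j\Phi(\gamma_j)<\infty.$$

Thus (8) fails.

Finally, $E_C$ contains the disjoint rectangles

$$0<s<\min\{2^{-j-1},\Phi(\gamma_j/C)\},\qquad 2^{j-1}<t<2^j.$$

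So $I_\omega(C)\ge\sum_j\min\{\frac14,2^{j-1}\Phi(\gamma_j/C)\}$. By (7), this sum is infinite if the series diverges. □

The following standard form of the comparison principle does not need strict convexity.

**Lemma 1.** *Let $u$ be a continuous solution, with $\phi\in\mathbb F$, and let $U\subset\Omega$ be open. Let $w\in C(\overline U)$ and $\sigma:U\to\mathbb R^n$ be locally Lipschitz in $U$, with $\sigma\in\partial L(\nabla w)$ a.e. If $\operatorname{div}\sigma>0$ a.e. and $w\le u$ on $\partial U$, then $w\le u$ in $U$. The same holds with the three inequalities reversed.*

*Proof.* For $\varepsilon>0$, the function $\zeta=(w-u-\varepsilon)^+$ has compact support in $U$. By minimality and convexity,

$$0\le\int_{\{\zeta>0\}}\big(L(\nabla w)-L(\nabla u)\big)\le\int_U\langle\sigma,\nabla\zeta\rangle=-\int_U\zeta\operatorname{div}\sigma.$$

Hence $\zeta=0$. The reversed statement follows because $L$ is even. □

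## 3. Proof of Theorem 1

*Proof of sufficiency.* We approximate (1) by uniformly elliptic problems. At each scale we compare their solutions with a radial solution outside a ball that comes close to $\partial\Omega$, but need not touch it. Assumption 1 makes the gains at the different scales add up to equicontinuity. We then show that the limit is a Sobolev function. We take $A=1$ in (5).

**a)** Let $\mathcal I$ be the infimum in (1). Let $l^{(j)}$ equal $l$ on $[0,j]$ and be affine with slope $l'(j)$ on $[j,\infty)$. The functions $L^{(j)}(\xi)=l^{(j)}(|\xi|)$ are convex and Lipschitz, and they increase to $L$. Hence there are mollifications $\phi_j$ of $\phi$, converging uniformly on $\overline\Omega$, and $\zeta_j\in C_c^\infty(\Omega)$, such that

$$\int_\Omega L^{(j)}(\nabla\phi_j+\nabla\zeta_j)<\mathcal I+1/j.$$

Mollify $L^{(j)}$ with a radial kernel of radius $\varepsilon_j$, add $\varepsilon_j|\xi|^2$, and subtract the value at $0$. The result, $L_j(\xi)=l_j(|\xi|)$, is smooth and uniformly convex, with bounded Hessian. If the $\varepsilon_j$ are small enough, then $l_j\to l$ locally uniformly and

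$$L_j\ge L^{(j)}-1/j,\qquad\int_\Omega L_j(\nabla\phi_j+\nabla\zeta_j)<\mathcal I+1/j.\tag{10}$$

By convexity,

$$l'(t-)\le\liminf_j l_j'(t)\le\limsup_j l_j'(t)\le l'(t).\tag{11}$$

For $\chi\in C^\infty(\mathbb R^n)$, let $u_j[\chi]$ minimize $\int_\Omega L_j(\nabla v)$ on $\chi+W_0^{1,2}(\Omega)$. This function is smooth in $\Omega$ [8]. It solves an equation $\operatorname{div}(b(x)\nabla v)=0$, with $b$ between two positive constants, and $\Omega$ satisfies an exterior cone condition. Hence it is continuous on $\overline\Omega$ and equals $\chi$ on $\partial\Omega$ [7, §8.10]. The classical comparison principle holds for the equation $\operatorname{div}\nabla L_j(\nabla v)=0$.

**b)** Fix a smooth $\chi$ with Lipschitz constant $\Lambda$, and set

$$m(\delta)=\limsup_{j\to\infty}\ \max\{u_j[\chi](x)-\chi(x):\ x\in\overline\Omega,\ d(x)\le\delta\}.$$

This function is non-negative, non-decreasing and bounded. We claim that $m(0+)=0$. Suppose instead that $z:=m(0+)>0$.

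For small $r$, put $\delta=G(r)$ and $R=cr^2/\delta$. By (4), $r^2\le\delta/G(1)$ for $r\le1$, so we can fix $c\le\frac14$ such that $R\le r_0/4$. Take $x_0\in\partial\Omega$, use the coordinates of (5) at $x_0$, and let $y=-(R+\delta)e_n$.

By (4), $G(|x'|)\le\delta(1+|x'|^2/r^2)$. Hence, for $x\in\overline\Omega\cap B_{r_0}$,

$$|x-y|^2\ge|x'|^2+R^2+2R(x_n+\delta)\ge R^2+\tfrac12|x'|^2.\tag{12}$$

Let $U=\Omega\cap B(y,R+3\delta)$. For small $r$ the closure of this ball lies in $B_{r_0}$. By (12), $B(y,R)$ does not meet $\overline\Omega$, so $d\le3\delta$ on $\overline U$. Also, on $\overline U$ we have $|x'|^2\le3r^2+18\delta^2$ and $-G(|x'|)\le x_n\le2\delta$. Since $\delta/r\to0$, it follows that $|x|\le3r$ on $\overline U$.

Fix $Z>m(3\delta)$. Let $\psi_j(|x-y|-R)$ be the radial solution for $L_j$ with $\psi_j(0)=0$ and $\psi_j(3\delta)=Z$. Thus $(R+s)^{n-1}l_j'(\psi_j'(s))$ is a positive constant. The derivative $\psi_j'$ decreases, so $\psi_j'(0)\ge z/(3\delta)$. Since $\delta/R\le\Theta(\delta)/c$, we get

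$$l_j'(\psi_j'(s))\ge e^{-3(n-1)\Theta(\delta)/c}\;l_j'\Big(\frac z{3\delta}\Big)\qquad(0\le s\le3\delta).$$

For small $\delta$ we have $l'(z/(4\delta))>0$, and (11) yields

$$\liminf_j\ \min_{[0,3\delta]}\psi_j'\ \ge\ \tau(\delta):=\lambda\Big(e^{-3n\Theta(\delta)/c}\;l'\Big(\frac z{4\delta}\Big)\Big).$$

For all large $j$, independently of $x_0$, the inequality

$$u_j[\chi](x)\le\chi(x_0)+3\Lambda r+\psi_j(|x-y|-R)$$

holds on $\partial U$, and therefore on $\overline U$. Given $x$ with $d(x)\le\delta$, choose for $x_0$ a nearest boundary point. Then $|x-y|\le R+2\delta$, so $u_j[\chi](x)-\chi(x)\le6\Lambda r+\psi_j(2\delta)$. Letting $j\to\infty$ and then $Z\downarrow m(3\delta)$, we find

$$m(\delta)\le m(3\delta)+6\Lambda r-\delta\,\tau(\delta).$$

Consequently

$$\tau(\delta)\le\frac{m(3\delta)-m(\delta)}\delta+\frac{6\Lambda}{\sqrt{G(1)\,\delta}}.$$

The right-hand side is integrable near $0$, since the integral of its first term is at most $\log3\cdot\sup m$. Substitute $\delta=zs/4$ and use $\Theta(zs/4)\le(1+z)\Theta(s)$. This gives $I_\omega(3n(1+z)/c)<\infty$, against Assumption 1. The claim follows.

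**c)** Set $u_j=u_j[\phi_j]$. By comparison, $|u_j-u_j[\chi]|\le\max_{\overline\Omega}|\phi_j-\chi|$. Applying b) to $\chi$ and to $-\chi$, with $\chi$ arbitrarily close to $\phi$ on $\overline\Omega$, we obtain

$$\lim_{\delta\to0}\ \limsup_j\ \max_{\{d\le\delta\}}|u_j-\phi|=0.$$

Comparing $u_j$ with its translates (the argument of Haar and Radó, see [8]) gives, for $x,y\in\overline\Omega$,

$$|u_j(x)-u_j(y)|\le\max\{|u_j(\bar x)-u_j(\bar y)|:\ \bar x\in\overline\Omega,\ \bar y\in\partial\Omega,\ |\bar x-\bar y|=|x-y|\}.\tag{13}$$

So the sequence $(u_j)$ is bounded and equicontinuous. A subsequence converges uniformly to some $u\in C(\overline\Omega)$, which equals $\phi$ on $\partial\Omega$ and also satisfies (13).

Let $\mu_j$ be the image of the Lebesgue measure on $\Omega$ under $|\nabla u_j|$. We may assume that $\mu_j$ converges vaguely on $[0,\infty)$ to a finite measure $\mu$. By (10), $\int l^{(k)}d\mu\le\mathcal I$ for every $k$. Hence

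$$\int l\,d\mu\le\mathcal I,\qquad\text{and so}\qquad\int t\,d\mu(t)<\infty.\tag{14}$$

**d)** To show that $u\in W^{1,1}(\Omega)$, we combine the Hopf–Lax formula with a Jacobian estimate on a contact set, in the manner of the Alexandrov–Bakelman–Pucci arguments of [5, 12].

Fix an open set $\Omega'\Subset\Omega$ and $\varepsilon>0$. Let $M$ bound the oscillations of the $u_j$. Choose $0<\eta<\operatorname{dist}(\Omega',\partial\Omega)$ such that $|u_j(x)-u_j(y)|\le\varepsilon$ whenever $|x-y|\le\eta$. Put $q=(M+1)/\eta$ and $h=1/(l(q)+1)$, and define the Lipschitz functions

$$w_j(y)=\max_{x\in\overline\Omega}\Big\{u_j(x)-hL_j^*\Big(\frac{x-y}h\Big)\Big\},\qquad y\in\overline{\Omega'}.$$

Let $E_j$ be the compact set of all points $x$ at which the maximum is attained for some $y\in\overline{\Omega'}$. Since $L_j^*\ge L_j^*(0)=0$, such a pair satisfies

$$q|x-y|-h\,l_j(q)\le hL_j^*\Big(\frac{x-y}h\Big)\le M.$$

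For large $j$ this gives $|x-y|\le\eta$. Thus $E_j\subset\Omega$ and $u_j\le w_j\le u_j+\varepsilon$.

Write $H=D^2L_j(\nabla u_j(x))$. The first and second order conditions at the maximum point are

$$y=Y(x):=x-h\nabla L_j(\nabla u_j(x)),\qquad D^2u_j(x)\le h^{-1}H^{-1}.$$

So $DY(x)$ is similar to the non-negative symmetric matrix $I-hH^{1/2}D^2u_j(x)H^{1/2}$. By the Euler equation its trace is $n$. Hence $0\le\det DY\le1$ on $E_j$.

On $E_j$, the number $t=|\nabla u_j(x)|$ satisfies $tl_j'(t)-l_j(t)=L_j^*((x-y)/h)\le M/h$. By Proposition 1, there is a point $k$ of differentiability of $l$ with $kl'(k)-l(k)>M/h$. Since $tl_j'(t)-l_j(t)$ is increasing in $t$, (11) gives $|\nabla u_j|\le k$ on $E_j$ for large $j$.

Wherever $w_j$ is differentiable, $\nabla w_j(y)=\nabla L_j^*((x-y)/h)=\nabla u_j(x)$. For every continuous $\Psi\ge0$, the area formula now yields

$$\limsup_j\int_{\Omega'}\Psi(|\nabla w_j|)\le\limsup_j\int_{E_j}\Psi(|\nabla u_j|)\le\limsup_j\int_{[0,k]}\Psi\,d\mu_j\le\int\Psi\,d\mu.$$

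By (14) and the theorem of de la Vallée Poussin, some superlinear continuous $\Psi_0\geq0$ is $\mu$-integrable. Use the last inequality with $\Psi_0$ and with $l$, let $\varepsilon\to0$, and take a diagonal sequence. It converges uniformly to $u$ on $\Omega'$, and its gradients are equi-integrable. Hence $u\in W^{1,1}(\Omega')$, and weak lower semicontinuity gives $\int_{\Omega'}L(\nabla u)\le\mathcal I$.

Since $\Omega'$ is arbitrary and $L$ grows at least linearly, $u\in W^{1,1}(\Omega)$ and $\int_\Omega L(\nabla u)\le\mathcal I$. Finally, $u-\phi$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$, so it belongs to $W_0^{1,1}(\Omega)$. □

*Proof of necessity.* Near the origin our domain will be $\{x_n>-G(|x'|)\}$. We carry a lower bound for the solution from each scale to the next smaller one, and show that the losses are summable. As in [13], the barriers are functions of the distance from a surface of positive mean curvature.

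**a)** We need numbers $\theta\in(0,\frac1{10}]$ and $b>0$, and a smooth function $h$ on $\mathbb R^{n-1}$, with the following properties. Here $\eta=\theta^2/5$ and $\hat h(X)=\min\{h(X),h(-X)\}$.

$$\Delta h<0\ \text{ and }\ -|X|^2\le h\le1\quad\text{for }|X|\le1,\qquad h\ge-b\quad\text{for }|X|=1;\tag{15}$$

$$\hat h+\eta\le2\theta^2\quad\text{for }|X|\le\theta,\qquad\hat h+\eta\le-b\,\frac{G(\theta r)}{G(r)}\quad\text{for }|X|=\theta,\ r>0.\tag{16}$$

If $n\ge3$, take

$$\theta=\tfrac1{10},\qquad h(X)=-\theta^2\log(1+|X|^2/\theta^2),\qquad b=\theta^2\log101.$$

Since $n-1\ge2$, we have $\Delta h\le-4\theta^4(\theta^2+|X|^2)^{-2}$. The last inequality in (16) follows from $G(\theta r)\le\theta G(r)$ and $\log2-\frac15>\frac1{10}\log101$. The others are immediate.

If $n=2$, choose $\theta\le\frac1{10}$ with $K\theta^a\le\frac16$, so that $G(\theta r)\le\theta G(r)/6$. Take $b=3\theta$ and

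$$h(X)=-X^2+(1-\theta)(X-\theta)^2=\theta^2-2\theta X-\theta(X-\theta)^2.$$

Then $h''=-2\theta$ and $h(-1)\ge h(1)=(1-\theta)^3-1\ge-b$. Moreover $h\le\theta^2$ on $[0,\theta]$, and $h(\theta)=-\theta^2$. These facts give (15) and (16).

In both cases we modify $h$ for $|X|\ge2$ so that it has compact support. Neither $h$ nor the constants change if $\omega$ is replaced by a multiple.

**b)** For small $r$, set $\delta=G(r)$, $\varepsilon=\delta/r\le\omega(r)$, and

$$f(x')=\delta\,h(\pm x'/r),\qquad Q=\{|x'|<r,\ f(x')<x_n<2\delta\},$$

with either choice of sign. By (4) and (15), $f(x')\ge-G(|x'|)$ for $|x'|\le r$.

Let $\varrho$ be the signed distance from the graph of $f$, positive above it. We have $|\nabla f|=O(\varepsilon)$ and $|D^2f|=O(\varepsilon^2/\delta)$, with constants depending only on $h$. Hence, for small $r$, $\varrho$ is smooth near $\overline Q$, and on $\overline Q$

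$$\tfrac12(x_n-f(x'))\le\varrho(x)\le x_n-f(x')\le3\delta.$$

By [7, §14.6], $\Delta\varrho=-\sum_ik_i/(1-k_i\varrho)$, where the $k_i$ are the principal curvatures at the nearest point of the graph. That point is within $3\varepsilon r$ of $x$. There $k_i\varrho=O(\varepsilon^2)$ and $\sum_i k_i=\Delta f+O(\varepsilon^2\delta/r^2)$. Therefore

$$\Delta\varrho(x)=\frac\delta{r^2}\big(-(\Delta h)(\pm x'/r)+O(\varepsilon)\big).$$

By (4) and (15), there is $c>0$, depending only on $h$, such that for small $r$

$$\Delta\varrho>\kappa:=c\,\Theta(\delta)/\delta\quad\text{in }Q.$$

Put $z=4/\eta$ and $T=z/\delta$. For small $r$, $l'(T)>0$. Define

$$p(s)=l'(T)\,e^{-\kappa(s-1/T)^+},\qquad q(s)=\begin{cases}T&\text{if }s\le1/T,\\ \lambda(p(s))&\text{if }s>1/T.\end{cases}$$

Then $q$ is non-increasing and $p(s)\in\partial l(q(s))$. For a constant $m$, let

$$w(x)=m-\int_{\varrho(x)}^{3\delta}q(s)\,ds,\qquad\sigma=p(\varrho)\nabla\varrho.$$

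Almost everywhere in $Q$ we have $\sigma\in\partial L(\nabla w)$ and $\operatorname{div}\sigma\ge p(\varrho)(\Delta\varrho-\kappa)>0$. Moreover $w\le m$ on $\overline Q$, and $w\le m-1$ on the graph of $f$.

At points of $Q$ with $x_n\ge f(x')+\eta\delta$ we have $\varrho\ge2/T$. At these points

$$w\ge m-F(r),\qquad F(r):=3\delta\,\lambda\Big(e^{-c\Theta(\delta)/z}\,l'(z/\delta)\Big).\tag{17}$$

**c)** Assumption 1 fails, and $c$ and $z$ are unaffected if we multiply $\omega$ by a constant. So, by (6), we may assume that $I_\omega(c/z)<\infty$. Since $\delta/r\le\omega(r)=d\delta/dr$ and $z\ge1$, the substitution $\delta=zs$ shows that $F(r)/r$ is integrable near $0$. From the identity

$$\int_{\theta\rho}^\rho\ \sum_{k\ge0}F(\theta^kr)\,\frac{dr}r=\int_0^\rho F(r)\,\frac{dr}r,$$

we find $r_1$ such that b) applies for all $r\le r_1$ and the radii $r_k=\theta^{k-1}r_1$ satisfy $\sum_{k\ge1}F(r_k)\le\frac12$.

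Take a small smooth domain contained in $\{x_n>0\}$ that coincides with this half-space near $0$. Let $\Omega$ be its image under $(x',x_n)\mapsto(x',x_n-G(|x'|))$. The gradient of $G(|x'|)$ is $\omega(|x'|)x'/|x'|$, which has modulus of continuity $3\omega$. So $\Omega$ is of class $C^{1,\omega}$. It coincides with $\{x_n>-G(|x'|)\}$ in a ball $B$ about $0$, and we can arrange that

$$\overline\Omega\subset\{|x'|<r_1,\ x_n<2G(r_1)\}.$$

Let $\phi$ be smooth, with $0\le\phi\le1$, $\phi(0)=0$, and $\phi=1$ outside $B$.

**d)** Suppose that $u$ is a continuous solution. Then so is $u^+$, and we may assume $u\ge0$. Set

$$S(r)=\{|x'|=r,\ x_n\ge-bG(r)\}\cup\{|x'|\le r,\ x_n\ge2G(r)\},\qquad m_k=1-\sum_{i<k}F(r_i).$$

We prove by induction that $u\ge m_k$ on $\overline\Omega\cap S(r_k)$. For $k=1$ this set is empty.

Assume the statement for $k$. Use b) with $r=r_k$ and $m=m_k$, and let $U=Q\cap\Omega$. A point of $\partial U$ is of one of three kinds.

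- It lies on the graph of $f$. There $w\le m_k-1\le0\le u$.
- It lies on the side or the top of $Q$. By (15) it belongs to $S(r)$, so $w\le m_k\le u$.
- It lies in $Q\cap\partial\Omega$. Since $Q\subset\{x_n>-G(|x'|)\}$, it is outside $B$, so $w\le1=u$.

By Lemma 1, $w\le u$ on $\overline U$, for both choices of sign in b).

Now let $x\in\overline\Omega\cap S(\theta r)$. If $x_n\ge2\delta$, then $x\in S(r)$ and $u(x)\ge m_k$. Otherwise, (16) and $G(\theta r)\ge\theta^2\delta$ show that, for one choice of sign, $x\in Q$ and $x_n\ge f(x')+\eta\delta$. Then (17) gives $u(x)\ge m_{k+1}$, which completes the induction.

Thus $u(0,2G(r_k))\ge\frac12$ for all large $k$, while $u(0)=0$. This contradicts the continuity of $u$. □

## 4. Proof of Theorem 2

Necessity follows from Theorem 1 (ii) and Proposition 2.

*Proof of sufficiency.* Take $A=1$ in (5). By Proposition 2, Assumption 1 holds. Let $u$ be the continuous solution built in Section 3, and set

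$$N(t)=\max_{\overline\Omega}\,(u-\phi-t\,d).$$

This function is non-negative and non-increasing. It is enough to show that $N(t)=0$ for some $t$. Indeed, the same argument applied to $-u$ then gives $|u-\phi|\le t\,d$ for large $t$, and (13) shows that $u$ is Lipschitz. We shall lower $N$ step by step, using at each step a barrier whose slopes lie in a single interval $[T/4,4T]$.

**a)** For large $j$, define $\varepsilon_j\in[0,1]$ by

$$\varepsilon_j^2=\min\Big\{1,\ \min_{2^{j-2}\le t\le2^{j+2}}\frac{tl''(t)}{l'(t)}\Big\}.$$

For $t$ in this interval, (9) gives

$$\gamma_{j+2}=\int_{2^{j+2}}^{2^{j+3}}\frac{l''}{l'}\le16\,C_0^5\,\frac{tl''(t)}{l'(t)}.$$

By Proposition 2 and (7),

$$\sum_j2^j\Phi(\varepsilon_j^2)=+\infty.\tag{18}$$

Fix $\beta>0$ with $64n(1+K/a)\beta\le1$ and $\beta\le\omega(\min\{1,r_0/2\})$. Let $\omega_1$ be the modulus of $\nabla\phi$, and let $G_1(r)=\int_0^r\omega_1$. Call a large index $j$ *good* if

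$$\beta\varepsilon_j2^j\ge\sup|\nabla\phi|+4\int_0^1\frac{\omega_1(\rho)}\rho\,d\rho.$$

For the other indices, $2^j\Phi(\varepsilon_j^2)\le2^j\varepsilon_j^2\Phi(1)=O(2^{-j})$. Hence (18) remains true when the sum is restricted to the good indices.

**b)** Fix a good $j$. Write $T=2^j$ and $\varepsilon=\varepsilon_j$, and define $r\le\min\{1,r_0/2\}$ by $\omega(r)=\beta\varepsilon$. Put $\tilde\omega=\omega+4\omega_1/T$ and $\tilde G=G+4G_1/T$. By (7), and since $\omega_1(1)\le\int_0^1\omega_1(\rho)\,d\rho/\rho$,

$$\tilde\omega(r)\le2\beta\varepsilon,\qquad\int_0^r\frac{\tilde\omega(\rho)}\rho\,d\rho\le(1+K/a)\beta\varepsilon.\tag{19}$$

Our barrier is the classical one for Dini domains, written in stretched variables. In the coordinates of (5) at $x_0\in\partial\Omega$, let

$$\rho(x)=\sqrt{|x'|^2+x_n^2/\varepsilon^2},\qquad s(x)=x_n+2\tilde G(\rho(x)),\qquad U=\Omega\cap\{\rho<r\}.$$

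Note that $|x|\le\rho\le|x|/\varepsilon$. For $x\in\overline U$, the point $(x',-G(|x'|))$ is not in $\Omega$, so $d(x)\le x_n+G(|x'|)$. Hence, on $\overline U$,

$$d+\tilde G(\rho)\le s\le2\varepsilon\rho,\qquad|\nabla_{x'}s|\le4\beta\varepsilon,\qquad|s_{x_n}-1|\le4\beta.\tag{20}$$

Set $k(s)=\frac{2\varepsilon}s\,\tilde\omega\big(\frac s{2\varepsilon}\big)$. By concavity, $0\le\tilde\omega'(\rho)\le\tilde\omega(\rho)/\rho\le k(s)$. So, almost everywhere in $U$,

$$0\le\langle D^2s\,\xi,\xi\rangle\le2k(s)\big(|\xi'|^2+\xi_n^2/\varepsilon^2\big).\tag{21}$$

Define $\psi$ by $\psi(0)=0$, $\psi'(0)=1$ and $\psi''=-16n\,\varepsilon^{-2}k$. By (19) and the choice of $\beta$, we have $\frac12\le\psi'\le1$ on $[0,2\varepsilon r]$. Set

$$N_1=\big(N(T/4)-TG(r)/4\big)^+,\qquad w(x)=N_1+\phi(0)+\langle\nabla\phi(0),x\rangle+T\psi(s(x)).$$

The gradient of $w$ is locally Lipschitz in $U$.

From (20) and $|\nabla\phi|\le\beta\varepsilon T$ we get

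$$w_{x_n}\ge T/4,\qquad|\nabla_{x'}w|\le5\beta\varepsilon T,\qquad t:=|\nabla w|\in[T/4,4T].$$

Thus $\nu=\nabla w/t$ satisfies $|\nu'|\le\varepsilon/4$ and $\langle\nabla s,\nu\rangle\ge\frac12$. Every unit vector $\tau\perp\nu$ satisfies $|\tau_n|\le|\nu'|\le\varepsilon$. Since $D^2w=T(\psi''\nabla s\otimes\nabla s+\psi'D^2s)$, (21) gives

$$\langle D^2w\,\tau,\tau\rangle\le4Tk,\qquad\langle D^2w\,\nu,\nu\rangle\le-(4n-2)\,Tk\,\varepsilon^{-2}.$$

Let $\tau^1,\dots,\tau^{n-1}$ be an orthonormal basis of $\nu^\perp$. Since $tl''(t)/l'(t)\ge\varepsilon^2$, almost everywhere in $U$ we have

$$\operatorname{div}\nabla L(\nabla w)=\frac{l'(t)}t\Big(\frac{tl''(t)}{l'(t)}\langle D^2w\,\nu,\nu\rangle+\sum_i\langle D^2w\,\tau^i,\tau^i\rangle\Big)\le-2Tk\,\frac{l'(t)}t<0.$$

**c)** The function $\phi$ differs from its first order Taylor polynomial at $0$ by at most $G_1(|x|)\le T\tilde G(\rho)/4\le Ts/4$. Hence, by (20), on $\overline U$ we have

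$$N_1+\tfrac T4\big(d+G(\rho)\big)\le w-\phi\le N_1+\tfrac54Ts\le N_1+\tfrac52T|x|.$$

The first inequality gives $w\ge u$ on $\partial U$. On $\partial\Omega$ this is because $u=\phi$, and on $\{\rho=r\}$ it follows from the definition of $N_1$. By Lemma 1, $u\le w$ in $U$.

Now let $x\in\Omega$, and choose for $x_0$ a nearest boundary point, so that $|x|=d(x)$. If $\rho(x)<r$, then $u(x)-\phi(x)\le N_1+\frac52Td(x)$. Otherwise $d(x)\ge\varepsilon r\ge G(r)$, and

$$u(x)-\phi(x)\le N(T/4)+\tfrac T4d(x)\le N_1+\tfrac T2d(x).$$

Since $G(r)=\Phi(\beta^2\varepsilon^2)$, we have shown that, for every good $j$,

$$N(2^{j+2})\le\Big(N(2^{j-2})-2^{j-2}\,\Phi(\beta^2\varepsilon_j^2)\Big)^+.$$

If $N$ never vanished, it would follow that

$$\sum_{j\text{ good}}2^{j-2}\,\Phi(\beta^2\varepsilon_j^2)\le\sum_j\big(N(2^{j-2})-N(2^{j+2})\big)\le4N(0).$$

By (7), this contradicts (18). □

**Remark.** Condition (9) was used only to derive (18). Moreover (18) implies Assumption 1, because $\gamma_j\ge\varepsilon_j^2\log2$. So, if $\omega$ is of power type and $l$ is $C^2$ for large $t$, then (18) alone gives Lipschitz solvability. For $\omega(r)=r$ this covers the Lagrangians of [4].
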